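# Superiority of Many Heads over Two in In-Context Linear Regression: A Sharp Factor of Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a one-layer softmax transformer can gain from additional heads in in-context linear regression with $D$ examples in dimension $d$. Cui et al. (2024) showed that two heads improve on one. Later work found that trained multi-head layers settle at one step of gradient descent, whose risk is about $d/D$. We show that this is not the optimum. For the architecture and noiseless data model of Cui et al., with $d\to\infty$ and $d^2\ll D\le \mathrm{poly}(d)$, the optimal risk is $(1+o(1))\,d/D$ for any number of heads $2\le h\ll d$, and $(1+o(1))\,d/(3D)$ for polynomially many heads. The matching lower bound is non-asymptotic and holds for any number of heads, any weights and any attention activation of polynomial growth. With label noise of variance $\sigma^2>0$, the optimal constant is $3/7+\sigma^2$. The gain comes from the attention of the query to itself. With positional embeddings, we compute the optimal risk exactly for every $d$, $D$ and $\sigma$.

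## 1 Introduction

In-context learning (ICL) is the ability of a trained model to solve a new task from examples placed in its prompt. Since Garg et al. (2022), the standard test case has been linear regression. The prompt holds $D$ labelled examples in dimension $d$, and the model predicts the label of a query.

For one layer of linear attention this case is understood. The best predictor is one step of gradient descent (GD) (Mahankali et al., 2023; Ahn et al., 2023; Zhang et al., 2023). Its risk on noiseless isotropic data is $(d+1)/(D+d+1)$.

For softmax attention, Cui et al. (2024) computed the risk of one head and of a family of two-head layers. Both risks are of order $1/D$, and two heads have the smaller constant. He et al. (2025) found that trained layers with two or more heads approximate one debiased GD step. Chen et al. (2024) proved lower bounds for a single head and for a symmetric subclass of multi-head layers.

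These results leave open the question behind the comparison: **what is the smallest risk that $h$ heads can reach, over all weights?** Differences of nearby heads with large output weights produce derivatives of the softmax of every order. An expansion at fixed weights therefore does not control the infimum.

We make the following contributions.

First, we prove a lower bound for every $d$, $D$ and $h$. On noiseless data it is approximately $\big(d-\tfrac23\min(h,d)\big)/D$ when $D\gg d\gg1$. (Section 4.2)

Second, we show that the unmodified transformer of Cui et al. attains both ends of this bound. Two heads are as good as any $o(d)$ heads, and polynomially many heads are three times better. (Section 4.3)

Finally, we treat noisy responses, a masked query, attention sinks, positional embeddings, and general features and priors. (Section 5)

The table gives the limit of $(D/d)\times$ the optimal risk when $1\ll d\ll D\le\mathrm{poly}(d)$. Each entry has matching upper and lower bounds.

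| Layer and data | Heads | Constant |
|---|---|---|
| Cui et al. | $2\le h\ll d$ | $1+\sigma^2$ |
| Cui et al., $\sigma=0$, $D\gg d^2$ | unlimited | $1/3$ |
| Cui et al., $\sigma>0$ | unlimited | $3/7+\sigma^2$ |
| Masked query, $\sigma=0$ | unlimited | $1$ |
| Positional embeddings | unlimited | $1/3+\sigma^2$ |

In particular, the absence of any gain from a third or fourth head does not show that a layer has reached its capacity. The next gain begins only when $h$ is comparable to $d$.

## 2 Other Related Works

For Gaussian tokens, fixed weights and infinitely long prompts, softmax attention reduces to linear attention (Boursier and Boyer, 2025; Barnfield et al., 2026). Our constructions show that the two have different optimal risks at finite prompt length. Head-count lower bounds for other tasks appear in Amsel et al. (2024), Yu et al. (2025) and Rajaraman et al. (2026). Attention sinks were identified by Xiao et al. (2023), and Sagitova et al. (2026) show a benefit of a similar normalization in single-location regression.

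We borrow three ideas. Subtracting two softmax heads to obtain linear attention goes back to von Oswald et al. (2023), and also appears in Cui et al. and He et al. Sums of ridge functions with restricted directions satisfy linear differential equations, a classical fact in approximation theory (Lin and Pinkus, 1993). We turn such an equation into a risk bound by integration by parts and Cauchy–Schwarz, as in the van Trees inequality (Gill and Levit, 1995).

## 3 Notations

Write $x\in\mathbb R^d$ for the query and $z_i=(x_i,y_i)$ for the examples. The prompt $E$ has columns $z_1,\dots,z_D$ and $z_{D+1}=(x,0)$. Let $X\in\mathbb R^{D\times d}$ have rows $x_i$, let $y=(y_i)$, and let $Z=[X,y]$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable.

With a wide enough read-in layer, the $h$-head transformer of Cui et al. predicts

$$
\hat y=\sum_{l=1}^h\frac{\sum_{i=1}^{D+1}(v_l\cdot z_i)\exp(z_i^\top W_lx)}{\sum_{i=1}^{D+1}\exp(z_i^\top W_lx)},\qquad W_l\in\mathbb R^{(d+1)\times d},\ v_l\in\mathbb R^{d+1}. \tag{1}
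$$

Call this class $\mathcal T_h$. The sums include $i=D+1$, so the query attends to itself. Adding a function of $x$ alone, as a residual connection may do, changes none of our results.

Our main lower bound holds for the larger class $\mathcal A_h$ of predictors

$$
\hat y=\sum_{l=1}^h\big[a_l(Zt_l)\cdot Zv_l+\rho_l(Zt_l)\big]. \tag{2}
$$

Here $t_l,v_l\in\mathbb R^{d+1}$, and $a_l:\mathbb R^D\to\mathbb R^D$ and $\rho_l:\mathbb R^D\to\mathbb R$ are measurable with polynomial growth. All four may depend measurably on $x$. This class contains softmax, linear, ReLU and sigmoid attention of any width, with biases, sinks, masks and additive positional embeddings.

The subscript $\infty$ denotes the union over $h$. For a task vector $\theta$, put $T=\theta\cdot x$. The optimal risk of a class $\mathcal C$ is

$$
L(\mathcal C)=\inf_{\hat y\in\mathcal C}\mathbb E(\hat y-T)^2 .
$$

## 4 Superiority of Many Heads

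### 4.1 Assumptions

**Assumption 4.1 (Data Generation Model).** The vectors $x,x_1,\dots,x_D\sim N(0,I_d)$, $\theta\sim N(0,I_d/d)$ and $\xi\sim N(0,I_D)$ are independent. The labels are $y=X\theta+\epsilon$, where $\epsilon=\sigma\xi$ and $\sigma\ge0$.

**Assumption 4.2 (Long Prompts).** We let $d\to\infty$ and $D/d\to\infty$, with $D\le d^K$ for fixed $K$ and with $\sigma$ fixed.

Assumption 4.1 is the model of Cui et al. and is in force except in Section 5.5. Assumption 4.2 is used only where stated. We place no restriction on the weights.

### 4.2 A Lower Bound for Every Number of Heads

**Theorem 4.1 (Lower Bound).** Let

$$
\nu_h=d-1-\tfrac23\min(h,d-1)+d\sigma^2,\qquad\text{so that}\qquad \nu_\infty=\tfrac{d-1}{3}+d\sigma^2 .
$$

For all $d,D,h\ge1$,

$$
L(\mathcal A_h)\ge\frac{\nu_h}{D+\nu_h+2},\qquad L(\mathcal A_\infty)\ge\frac{\nu_\infty}{D+\nu_\infty}.
$$

On noiseless data, least squares is exact once $D\ge d$. An attention layer of any size still has risk at least $(d-1)/(3D+d-1)$.

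The reason is that a head sees the examples nonlinearly only through its score vector $Zt$. All functions of score vectors satisfy a common differential identity, and so do their sums. Integrating this identity by parts gives explicit polynomials that are orthogonal to the layer but correlated with the target. The proof is in Appendices A.1 and A.2.

### 4.3 Many Heads Are Three Times Better

**Theorem 4.2 (Optimal Risk).** Suppose Assumption 4.2 holds and $\sigma=0$.

(a) If $2\le h=o(d)$, then $L(\mathcal T_h)=(1+o(1))\,d/D$.

(b) If $D/d^2\to\infty$, there is $C=C(K)$ such that for all $d^C\le h\le\infty$,

$$
L(\mathcal T_h)=\Big(\frac13+o(1)\Big)\frac dD .
$$

Let $S=I+\Delta$ be the sample covariance of the features, and let $b$ be their sample covariance with the labels. Two heads compute the GD estimate $b$. The layer in (b) computes, to leading order,

$$
\hat\theta=b-c\,\big(2\Delta+\operatorname{tr}(\Delta)I\big)b,\qquad c=\tfrac13 .
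$$

A second GD step would subtract $\Delta b$. Attention can form this term only together with the noise term $\frac12\operatorname{tr}(\Delta)b$. The risk is then about $[(1-2c)^2+2c^2]\,d/D$, whose minimum is $d/(3D)$.

The construction uses heads in which the query puts almost all its attention on itself. The output of such a head is a series over small groups of examples. Suitable finite differences in the key-query matrix isolate one type of group, which yields products of sample moments. The proof is in Appendix A.3.

## 5 Other Scenarios

### 5.1 Noisy Response

**Theorem 5.1.** Suppose Assumption 4.2 holds and $\sigma>0$. If $2\le h=o(d)$, then $L(\mathcal T_h)=(1+\sigma^2+o(1))\,d/D$. There is $C=C(K)$ such that for all $d^C\le h\le\infty$,

$$
L(\mathcal T_h)=\Big(\frac37+\sigma^2+o(1)\Big)\frac dD .
$$

The upper bound in this display also holds for $\sigma=0$.

Least squares also pays the term $\sigma^2d/D$. The change from $1/3$ to $3/7$ is specific to the layer (1). That layer has a scaling symmetry, so it can produce the correction of Section 4.3 only with a factor $|x|^2$, whose effect must be cancelled. Noiseless labels allow this at negligible cost. With noise, the best cancellation adds $c^2d/D$, and $\min_c[(1-2c)^2+3c^2]=3/7$. The proof is in Appendices A.3 and A.4.

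### 5.2 Masked Query

Let $\mathcal M_h$ be the class (1) with both sums restricted to $i\le D$, as in Chen et al. (2024) and He et al. (2025).

**Proposition 5.1.** If $\sigma=0$, then for all $d\ge1$ and $D\ge2$,

$$
\frac{d+1}{D+d+4}\le L(\mathcal M_\infty)\le L(\mathcal M_2)\le\frac{d+1}{D+d}.
$$

So the gain in Theorem 4.2 depends entirely on the term $i=D+1$ in (1). Our results are therefore consistent with the saturation at two heads that He et al. observed. The proof is in Appendix A.5.

### 5.3 Attention Sinks and the Value of One Head

A query bias and a sink reduce the number of heads needed. Let $\mathcal K_h$ consist of sums of $h$ heads of the form

$$
v\,\frac{\sum_{i\le D}y_i\,e^{x_i\cdot u}}{\kappa+\sum_{i\le D}e^{x_i\cdot u}},\qquad u=Ax+u_0,\quad \kappa>0,\quad v\in\mathbb R.
$$

**Theorem 5.2.** Fix $d$, $\sigma$ and $0\le m\le d$, and let $D\to\infty$. Both $L(\mathcal A_{m+3})$ and $L(\mathcal K_{4m+10})$ are at most

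$$
\frac1D\Big[d\sigma^2+\frac md\cdot\frac{d-1}3+\Big(1-\frac md\Big)(d+1)+o(1)\Big].
$$

Consequently $D\,L(\mathcal K_h)\to\nu_\infty$ for $h\ge4d+10$, and for every $h\ge1$,

$$
\nu_h-o(1)\le D\,L(\mathcal A_h)\le\nu_h+4+o(1).
$$

Thus the dependence on $h$ in Theorem 4.1 is sharp. With the best activation, and up to an additive $4/D$, the risk falls by $2/(3D)$ per head until $h\approx d$ and then stops falling. Softmax with a sink achieves at least a quarter of this slope. The proof is in Appendix A.6.

### 5.4 Positional Embeddings

Let $\mathcal P_h$ be the transformer (1) applied to tokens extended by one-hot positions. The score of token $i$ becomes $z_i\cdot t+\beta_i$, where $t$ and $\beta$ are arbitrary affine functions of $x$. For this layer the optimum can be found exactly.

**Theorem 5.3.** For $k\ge1$ put

$$
g_k=\frac{\frac{d-1}{2k+1}+d\sigma^2}{D+2k-2},\qquad c_k=\frac{2k(d+2k)}{(2k+1)(D+2k-2)},\qquad f_k(r)=\frac{g_k+c_kr}{1+g_k+c_kr}.
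$$

For all $d,D\ge1$ and $\sigma\ge0$,

$$
L(\mathcal P_\infty)=L(\mathcal A_\infty)=\lim_{n\to\infty}f_1\circ f_2\circ\dots\circ f_n(1),
$$

and the sequence on the right is nonincreasing.

The first term $f_1(1)$ of this continued fraction is the risk of one GD step. For $d=5$, $D=40$ and $\sigma=0$ it is about $0.130$, while the limit is about $0.035$. The second term and Theorem 4.1 show that the limit is $\nu_\infty/D+O(d^2/D^2)$ for fixed $\sigma$. The theorem also shows that no activation in (2) improves on softmax once positions are available. The proof is in Appendix A.7.

### 5.5 Prior Knowledge and General Features

**Assumption 5.1.** The entries of $X$ and $x$ are i.i.d. with mean $0$, variance $1$ and a positive $C^1$ density $p$. With $\psi=-p'/p$, the Fisher informations $I_1=\mathbb E\psi(X_{11})^2$ and $I_2=\mathbb E(X_{11}\psi(X_{11})-1)^2$ are finite. Independently, $\theta\sim N(\theta_0,\operatorname{diag}(\lambda_1,\dots,\lambda_d))$ with all $\lambda_j>0$. The noise is as in Assumption 4.1.

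For Gaussian features, $I_1=1$ and $I_2=2$. Features $N(0,\Sigma)$ with prior covariance $\Omega$, both nonsingular, reduce to this case by a linear change of variables. The $\lambda_j$ are then the eigenvalues of $\Sigma^{1/2}\Omega\Sigma^{1/2}$.

**Theorem 5.4.** Under Assumption 5.1, let

$$
\nu^{(j)}=\frac{\sigma^2}{\lambda_j}+\sum_{k\ne j}\frac{\lambda_k}{I_1\lambda_j+I_2\lambda_k}.
$$

Every predictor in $\mathcal T_\infty$, $\mathcal M_\infty$, $\mathcal K_\infty$ or $\mathcal P_\infty$ has risk at least $\sum_j\lambda_j\nu^{(j)}/(D+\nu^{(j)})$. For Gaussian features the bound holds on all of $\mathcal A_\infty$, and $D\,L(\mathcal A_\infty)\to\sum_j\lambda_j\nu^{(j)}$ as $D\to\infty$ with the other parameters fixed.

So the $1/D$ floor is not special to Gaussian data, and the factor three in the lower bound is $I_1+I_2$. The proof is in Appendix A.8.

## 6 Conclusion

The advantage of multiple heads continues past two heads and past one GD step. For the transformer of Cui et al., it resumes when the number of heads reaches the order of the dimension. It ends at the constant $1/3$ without noise and $3/7+\sigma^2$ with noise.

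Several questions about $\mathcal T_h$ remain open. In the noiseless range $d\ll D=O(d^2)$, we only place the constant in $[1/3,3/7]$. We do not determine it for fixed $d$ or for $D$ proportional to $d$. The number of heads needed to reach $1/3$ lies between $(1-o(1))d$ and $d^C$.

Our results concern the best weights. The constructions use large cancelling weights, and we do not claim that training finds them. Feed-forward blocks, layer normalization and rotary embeddings lie outside the class (2).

## References

- Ahn, K., Cheng, X., Daneshmand, H., Sra, S. (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. arXiv:2306.00297.
- Amsel, N., Yehudai, G., Bruna, J. (2024). On the benefits of rank in attention layers. arXiv:2407.16153.
- Barnfield, N., Sen, S., Sur, P. (2026). Multi-layer cross-attention is provably optimal for multi-modal in-context learning. arXiv:2602.04872.
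- Boursier, E., Boyer, C. (2025). Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784.
- Chen, S., Sheen, H., Wang, T., Yang, Z. (2024). Training dynamics of multi-head softmax attention for in-context learning. arXiv:2402.19442.
- Cui, Y., Ren, J., He, P., Tang, J., Xing, Y. (2024). Superiority of multi-head attention in in-context linear regression. arXiv:2401.17426.
- Garg, S., Tsipras, D., Liang, P., Valiant, G. (2022). What can transformers learn in-context? arXiv:2208.01066.
- Gill, R., Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- He, J., Pan, X., Chen, S., Yang, Z. (2025). In-context linear regression demystified. arXiv:2503.12734.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Lin, V., Pinkus, A. (1993). Fundamentality of ridge functions. *J. Approx. Theory* 75.
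- Mahankali, A., Hashimoto, T., Ma, T. (2023). One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. arXiv:2307.03576.
- Rajaraman, R., Sundaram, R., Tesfaye, A. (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- Sagitova, M., Duranthon, O., Zdeborová, L. (2026). Specialization of softmax attention heads. arXiv:2603.03993.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- von Oswald, J., et al. (2023). Transformers learn in-context by gradient descent. arXiv:2212.07677.
- Xiao, G., Tian, Y., Chen, B., Han, S., Lewis, M. (2023). Efficient streaming language models with attention sinks. arXiv:2309.17453.
- Yu, P., Jiang, H., Bao, Z., Yu, R., Li, Q. (2025). The effect of attention head count on transformer approximation. arXiv:2510.06662.
- Zhang, R., Frei, S., Bartlett, P. (2023). Trained transformers learn linear models in-context. arXiv:2306.09927.

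## A Proofs

### A.1 Three Lemmas

Here we work under Assumption 5.1 with $\theta_0=0$, which includes Assumption 4.1. Write $t=(u,\tau)$, so that $Zt=Xu+\tau y$. Let $\mathcal V$ be the closed span in $L^2$ of the functions $F(Zt)$ with $F\in C_c^\infty(\mathbb R^D)$ and $t\in\mathbb R^{d+1}$. By density, $\mathcal V$ contains every square-integrable function of a single $Zt$.

**Lemma A.1.** Fix $x$.

(i) Every predictor in $\mathcal T_\infty$, $\mathcal M_\infty$, $\mathcal K_\infty$ or $\mathcal P_\infty$ lies in $\mathcal V$.

(ii) If the features are Gaussian, then for every $\hat y\in\mathcal A_\infty$ some element of $\mathcal V$ has conditional risk at most that of $\hat y$.

*Proof.* (i) A softmax head is $\nabla F(Zt)\cdot Zv$ plus a bounded function of $Zt$, where $F(s)=\log(\kappa+\sum_ie^{s_i+\beta_i})$ and $\kappa\ge0$. Since $F$ is Lipschitz, dominated convergence gives

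$$
\nabla F(Zt)\cdot Zv=\lim_{\eta\to0}\frac{F(Z(t+\eta v))-F(Zt)}{\eta}\quad\text{in }L^2. \tag{3}
$$

(ii) Average $\hat y$ over the maps $(X,\epsilon)\mapsto(OX,O\epsilon)$, with $O$ uniform on the orthogonal group $O(D)$. These maps preserve the law of the data and fix $T$, so the risk does not increase. Each $\rho_l(Zt_l)$ remains a function of $Zt_l$. Each activation $a$ becomes $\bar a(s)=\mathbb E_O\,O^\top a(Os)$.

By equivariance, $\bar a(0)=0$ and $\bar a(s)=g(|s|)\,s/|s|$ for some $g$ of polynomial growth. Thus $\bar a=\nabla F$ almost everywhere, with $F(s)=\int_0^{|s|}g$. If $t\neq0$, then $Zt$ has a density and (3) holds again. If $t=0$, the term vanishes. ∎

**Lemma A.2.** Let $Y,N_1,\dots,N_k$ be nonzero and pairwise orthogonal in $L^2$, and let $q=\sum_i\|Y\|^2/\|N_i\|^2$. Some convex combination $\Psi$ of the $Y+N_i$ has $\|\Psi\|^2=\|Y\|^2(1+1/q)$. Every $G$ orthogonal to all $Y+N_i$ satisfies $\|G-Y\|^2\ge\|Y\|^2q/(1+q)$.

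*Proof.* Use weights proportional to $\|N_i\|^{-2}$. Then apply Cauchy–Schwarz to $\|Y\|^2=\langle Y-G,\Psi\rangle$. ∎

Define $J_{jk}=\sum_i\big(X_{ij}\psi(X_{ik})-\delta_{jk}\big)$ and

$$
N_{jk}=\theta_jJ_{kk}-\frac{\lambda_j}{\lambda_k}\theta_kJ_{jk}\quad(k\ne j),\qquad N_{jj}=-\frac{\lambda_j}{\sigma^2}(X^\top\epsilon)_j ,
$$

where $N_{jj}$ is omitted if $\sigma=0$.

**Lemma A.3.** Each $\theta_j+N_{jk}$ is orthogonal to $\mathcal V$. For fixed $x$ and every $G\in\mathcal V$,

$$
\mathbb E(G-\theta\cdot x)^2\ge\sum_jx_j^2\,\frac{\lambda_j\nu^{(j)}}{D+\nu^{(j)}}, \tag{4}
$$

where $x_j$ here denotes the $j$th coordinate of $x$.

*Proof.* Let $G=F(Xw+\tau\epsilon)$ with $w=u+\tau\theta$ and $F\in C_c^\infty$, viewed as a function of $(X,\theta,\epsilon)$. Write $X_j$ for the $j$th column of $X$, and put $\partial_j=\partial/\partial\theta_j$ and $E_{jk}=\sum_iX_{ij}\,\partial/\partial X_{ik}$. Then $\partial_jG=\tau X_j\cdot\nabla F$ and $E_{jk}G=w_kX_j\cdot\nabla F$. For $j\ne k$,

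$$
\partial_jE_{kk}G=\tau w_kX_k^\top F''X_j,\qquad \partial_kE_{jk}G=\tau X_j\cdot\nabla F+\tau w_kX_j^\top F''X_k .
$$

The Hessian $F''$ is symmetric, so

$$
\partial_jG+\partial_jE_{kk}G-\partial_kE_{jk}G=0 .
$$

Take expectations and integrate by parts. This replaces $\partial_j$ by the factor $\theta_j/\lambda_j$ and $E_{jk}$ by the factor $J_{jk}$, which gives $\mathbb E[G(\theta_j+N_{jk})]=0$. For $k=j$, do the same with the identity $\partial_jG=X_j\cdot\nabla_\epsilon G$.

The variables $\theta_j$ and $N_{jk}$, over all indices, are pairwise orthogonal. To see this, note that the factors multiplying a given $\theta_l$ are $1$, the $J_{kk}$ with $k\ne l$, and the $J_{jl}$ with $j\ne l$. These are pairwise orthogonal because $X_{11}$, $\psi(X_{11})$ and $X_{11}\psi(X_{11})-1$ are centered. The $N_{jj}$ are orthogonal to each other and odd in $\epsilon$. The norms are

$$
\|N_{jk}\|^2=D\big(\lambda_jI_2+\lambda_j^2I_1/\lambda_k\big),\qquad \|N_{jj}\|^2=D\lambda_j^2/\sigma^2 .
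$$

Apply Lemma A.2 with $Y=\theta_j$ and $q=\nu^{(j)}/D$, for each $j$ with $\nu^{(j)}>0$. We obtain pairwise orthogonal $\Psi^{(j)}\perp\mathcal V$ with $\langle\theta\cdot x,\Psi^{(j)}\rangle=x_j\lambda_j$ and $\|\Psi^{(j)}\|^2=\lambda_j(1+D/\nu^{(j)})$. Bessel's inequality for $\theta\cdot x-G$ gives (4). ∎

### A.2 Theorem 4.1

Under Assumption 4.1, $\lambda_j=1/d$ and $\nu^{(j)}=\nu_\infty$. Lemma A.1 and (4), averaged over $x$, give the second inequality. They also give the first when $h\ge d-1$.

Let $h\le d-2$ and fix $x$. Choose a subspace $U\subset\mathbb R^d$ of dimension $h+1$ that contains $x$ and the feature parts of $t_1,\dots,t_h$. Let $R$ be the identity on $U$ and minus the identity on $U^\perp$. The map $(X,\theta)\mapsto(XR,R\theta)$ preserves the law of the data and fixes $y$, $T$ and every $Zt_l$. Averaging $\hat y$ with its image does not increase the risk, and it projects the feature part of each $v_l$ onto $U$.

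The averaged predictor has the form (2) for the prompt $(X_U,y)$ of dimension $h+1$. Condition on $\theta_\perp$, the component of $\theta$ in $U^\perp$. Then $y-X_U\theta_U$ is Gaussian noise of variance $\sigma^2+|\theta_\perp|^2$, independent of $(X_U,\theta_U)$. By Lemma A.1 and (4), the conditional risk is at least

$$
\frac{|x|^2}{d}\cdot\frac{\nu}{D+\nu},\qquad \nu=\frac h3+d\sigma^2+d|\theta_\perp|^2 .
$$

For every $x$, we have $d|\theta_\perp|^2\sim\chi^2_{d-h-1}$. Hence $\mathbb E\nu=\nu_h$ and $\operatorname{Var}\nu\le2\nu_h$. By Cauchy–Schwarz,

$$
\mathbb E\frac{\nu}{D+\nu}\ge\frac{(\mathbb E\nu)^2}{\mathbb E[\nu(D+\nu)]}\ge\frac{\nu_h}{D+\nu_h+2}.
$$

Averaging over $x$ finishes the proof. ∎

### A.3 Theorem 4.2 and the Upper Bounds of Theorem 5.1

Theorem 4.1 supplies both lower bounds of Theorem 4.2 and the lower bound for $h=o(d)$ in Theorem 5.1. Here we prove the upper bounds.

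For a random variable, $O_*(a)$ means that for each fixed $p<\infty$ its $L^p$ norm is $O(a)$. We use the standard fact that all $L^p$ norms of a Gaussian polynomial of bounded degree are comparable (Janson, 1997).

Call a random variable *reachable* if, for every fixed $M$, it lies within $O(d^{-M})$ in $L^2$ of $\mathcal T_h$ for some $h\le d^{O(1)}$. The exponent may depend on $K$ and $M$. A linear combination of boundedly many reachable variables, with coefficients of size $d^{O(1)}$, is reachable.

Put $\tilde x_i=x_i-x$. The head in (1) with scores $x_i^\top Ax$ and values $y_i$ equals $g(Ax)$, where

$$
g(u)=\frac{Y(u)}{1+\Sigma(u)},\qquad Y(u)=\sum_{i\le D}y_ie^{u\cdot\tilde x_i},\qquad \Sigma(u)=\sum_{i\le D}e^{u\cdot\tilde x_i}.
$$

For a vector $n$ of $D$ nonnegative integers, let $|n|_1=\sum_in_i$ and

$$
w_n=\sum_in_i\tilde x_i,\qquad p_n=-\frac{x\cdot w_n}d,\qquad q_n=\frac{|x|^2|w_n|^2}{d^2}.
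$$

The *type* of $n$ is the partition formed by its nonzero entries.

**Lemma A.4.** Let $\lambda$ be a partition of $k\le4$ and let $\chi$ be a fixed monomial in two variables. Then $\sum_{n\text{ of type }\lambda}(n\cdot y)\,\chi(p_n,q_n)$ is reachable.

*Proof.*

*Step 1: derivatives of a head.* Let $\mathcal D_1=-x\cdot\nabla_u/d$ and $\mathcal D_2=|x|^2\nabla_u^2/d^2$, where $\nabla^2$ is the Laplacian. On $g(Ax)$ they act as $-d^{-1}\sum_j\partial/\partial A_{jj}$ and $d^{-2}\sum_{j,l}\partial^2/\partial A_{jl}^2$.

Each derivative of $A\mapsto g(Ax)$ is bounded, uniformly in $A$, by a polynomial in the data. Finite differences therefore converge in $L^2$. So for any scalar $\beta$ and any polynomial $\pi$ of bounded degree,

$$
G=\big[\pi(\mathcal D_1,\mathcal D_2)\,g\big](\beta x/d)
$$

is an $L^2$ limit of predictors with $d^{O(1)}$ heads.

*Step 2: expansion.* The finite geometric series gives

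$$
g(u)=\sum_{1\le|n|_1\le k}\gamma_n\,(n\cdot y)\,e^{u\cdot w_n}+\mathrm{Rem}(u),\qquad \mathrm{Rem}=\frac{Y(-\Sigma)^k}{1+\Sigma}.
$$

Here $\gamma_n=(-1)^{|n|_1-1}(|n|_1-1)!/\prod_in_i!$ is nonzero and depends only on the type. The function $e^{u\cdot w_n}$ is an eigenfunction of $\mathcal D_1$ and $\mathcal D_2$, with eigenvalues $p_n$ and $q_n$. Its term therefore contributes

$$
\gamma_n(n\cdot y)\,\pi(p_n,q_n)\,e^{-\beta p_n}
$$

to $G$. Moreover,

$$
(p_n,q_n)=\omega_n+O_*(d^{-1/2}),\qquad \omega_n=\Big(|n|_1,\ |n|_1^2+\sum_in_i^2\Big).
$$

The point $\omega_n$ depends only on the type, and different partitions of integers up to $4$ give different points.

*Step 3: choice of $\beta$ and $\pi$.* Let $B=6K+M+1$ and $\beta=B\log d$. Fix an integer $N>2(4K+4B+M)$. By Hermite interpolation, choose $\pi$ with these properties:

- At the point of type $\lambda$, it agrees with $e^{\beta p}\chi(p,q)$ to order $N$.
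- At the points of all other types of size at most $k$, it vanishes to order $N$.

The points are fixed. So $\pi$ can be taken of degree bounded in terms of $N$, with coefficients $O(\beta^Ne^{\beta k})$.

*Step 4: the main terms.* The variable $p_n-|n|_1$ is a centered Gaussian quadratic form with standard deviation $O(d^{-1/2})$. Hence $\exp\big(\beta\,|p_n-|n|_1|\big)=O_*(1)$. Taylor's theorem at $\omega_n$ and Hölder's inequality give

$$
\pi(p_n,q_n)e^{-\beta p_n}-\mathbf 1\{n\text{ has type }\lambda\}\,\chi(p_n,q_n)=O_*\big(\beta^{2N+1}d^{4B-(N+1)/2}\big).
$$

There are $O(d^{4K})$ vectors $n$, and $n\cdot y=O_*(1)$. The total error is $O_*(d^{-M})$.

*Step 5: the remainder.* Regard $\mathrm{Rem}$ as a function of the scores $s_i=u\cdot\tilde x_i$. For each fixed order, consider the sum of the absolute values of all partial derivatives of that order. This sum is $\Sigma$ for the function $\Sigma$, at most $\max_i|y_i|\,\Sigma$ for $Y$, and $O(1)$ for $(1+\Sigma)^{-1}$. By Leibniz's rule it is $O(\max_i|y_i|\,\Sigma^{k+1})$ for $\mathrm{Rem}$.

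In the variables $s_i$, the coefficients of $\mathcal D_1$ and $\mathcal D_2$ are bounded by $\max_i(|p_{e_i}|+q_{e_i})$, where the $e_i$ are the standard basis vectors. This maximum is $O_*(1)$, because each of its at most $d^K$ terms equals $3+O_*(d^{-1/2})$. Also $\max_i|y_i|=O_*(D)$ and $\Sigma(\beta x/d)=\sum_ie^{-\beta p_{e_i}}=O_*(De^{-\beta})$. So the remainder contributes

$$
O_*\big(\beta^Ne^{\beta k}\,D\,(De^{-\beta})^{k+1}\big)=O_*(\beta^Nd^{6K-B})=O_*(d^{-M}).
$$

Dividing $G$ by the coefficient $\gamma_n$ of type $\lambda$ proves the lemma. ∎

Let $\bar x$ and $\bar y$ be the sample means, and put $\tilde x=\bar x-x$. Define

$$
S=\frac1{D-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top=I+\Delta,\qquad b=\frac1{D-1}\sum_i(x_i-\bar x)y_i .
$$

**Lemma A.5.** The following variables are reachable:

$$
\begin{aligned}
H_1&=x\cdot b, & H_2&=\bar y\;\tilde x\cdot x,\\
H_3&=\bar y\,x^\top Sx+2(\tilde x\cdot x)(x\cdot b), & H_4&=|x|^2\big(\bar y\operatorname{tr}S+2\tilde x\cdot b\big),\\
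H_5&=|x|^2\big(2x^\top Sb+(\operatorname{tr}S)\,x\cdot b\big).
\end{aligned}
$$

*Proof.* Let $F$ be a homogeneous polynomial of degree $r\le4$ on $\mathbb R^D$. Put $\Phi_F(u)=y\cdot\nabla F(s)$ with $s_i=u\cdot\tilde x_i$. For $j+2l=r-1$, the variable

$$
(x\cdot\nabla_u)^j\,(|x|^2\nabla_u^2)^l\,\Phi_F \tag{5}
$$

does not depend on $u$. For $F(s)=(n\cdot s)^r/r!$ it equals $(n\cdot y)(-dp_n)^j(d^2q_n)^l$. By Lemma A.4, (5) is reachable when $F=F_\lambda$, the average of $(n\cdot s)^r$ over all $n$ of type $\lambda$.

Let $M_{a_1\dots a_k}$ be the average of $s_{i_1}^{a_1}\cdots s_{i_k}^{a_k}$ over distinct indices. Each such polynomial of degree $r\le 4$ is a combination of the $F_\lambda$ with coefficients independent of $D$. For $r\le3$, the types $(1)$, $(1,1)$, $(1,1,1)$ give a triangular system. For $r=4$,

$$
F_{(1)}=M_4,\qquad F_{(1,1)}=2M_4+8M_{31}+6M_{22},\qquad F_{(2,1)}=17M_4+40M_{31}+24M_{22}.
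$$

This system is invertible. The types $(1,1,1)$ and $(1,1,1,1)$ then give $M_{211}$ and $M_{1111}$.

Let $\mu(s)$ and $V(s)$ be the sample mean and the unbiased sample variance of $s$. The polynomials $V$, $\mu^2$, $\mu V$ and $V^2$ have bounded coefficients in this basis, and

$$
\Phi_V=2u\cdot b,\qquad \Phi_{\mu^2}=2\bar y\,u\cdot\tilde x,
$$

$$
\Phi_{\mu V}=\bar y\,u^\top Su+2(u\cdot\tilde x)(u\cdot b),\qquad \Phi_{V^2}=4(u^\top Su)(u\cdot b).
$$

Applying (5) gives nonzero constant multiples of $H_1,\dots,H_5$. ∎

**Sizes of the terms.** Put $\varepsilon=\sqrt{d/D}$, $\zeta=\bar x\cdot x$ and $e=b-S\theta$. Given $\theta$, the pair $(S,b)$ is independent of $(\bar x,\bar y)$ and is distributed as the uncentered moments of $D-1$ examples. The standard covariance bound gives $\|\Delta\|_{\rm op}=O_*(\varepsilon)$ (Vershynin, 2018). Second-moment computations give

$$
|b-\theta|,\ \operatorname{tr}\Delta,\ \zeta=O_*(\varepsilon),\qquad \bar y=O_*(D^{-1/2}),
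$$

$$
x^\top\Delta x=O_*(dD^{-1/2}),\qquad |x|^2/d=1+O_*(d^{-1/2}).
$$

If a vector $w$ is independent of $x$ and $|w|=O_*(a)$, then $x\cdot w=O_*(a)$. It follows that

$$
\frac{H_5-(d+2)|x|^2\,x\cdot b}{d}=\frac{|x|^2}d\big(2x^\top\Delta b+(\operatorname{tr}\Delta)\,x\cdot b\big)=2x^\top\Delta\theta+T\operatorname{tr}\Delta+o(\varepsilon) \tag{6}
$$

in $L^2$. We also have

$$
\|x^\top\Delta\theta\|^2=\frac{d+1}{D-1},\quad \|T\operatorname{tr}\Delta\|^2=\frac{2d}{D-1},\quad \|T\zeta\|^2=\frac{d+2}D,\quad \|x\cdot e\|^2=\frac{d\sigma^2}{D-1}. \tag{7}
$$

These four variables are orthogonal, except that the first two have inner product $2/(D-1)=o(\varepsilon^2)$.

**Many heads.** To use (6) we need a reachable substitute for $|x|^2\,x\cdot b$. Since $\tilde x\cdot x=\zeta-|x|^2$, direct expansion gives two:

$$
Q_1:=-\tfrac12(H_2+H_3)=|x|^2\,x\cdot b-\zeta\,x\cdot b-\tfrac12\bar y\,(x^\top\Delta x+\zeta),
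$$

$$
Q_2:=-\tfrac12H_4-\tfrac{d+2}2H_2=|x|^2\,x\cdot b+|x|^2(\bar y-\bar x\cdot b)-\tfrac12|x|^2\bar y\operatorname{tr}\Delta-\tfrac{d+2}2\bar y\,\zeta .
$$

For any fixed $\sigma$, the first satisfies $Q_1=|x|^2x\cdot b-T\zeta+O_*(\varepsilon^2)$.

If $\sigma=0$, then $\bar y-\bar x\cdot b=\bar x\cdot(\theta-b)=O_*(\varepsilon D^{-1/2})$. Hence $Q_2=|x|^2x\cdot b+O_*(\varepsilon\,dD^{-1/2})$, and this error is $o(\varepsilon)$ when $D/d^2\to\infty$.

Consider the reachable predictor $\hat y=H_1-c\,[H_5-(d+2)Q]/d$. Note that $H_1-T=x^\top\Delta\theta+x\cdot e$.

For Theorem 4.2(b), take $Q=Q_2$ and $c=1/3$. By (6),

$$
\hat y-T=\tfrac13x^\top\Delta\theta-\tfrac13T\operatorname{tr}\Delta+o(\varepsilon),
$$

and by (7) the risk is $(1/3+o(1))\varepsilon^2$.

For Theorem 5.1, take $Q=Q_1$ and $c=2/7$. Then

$$
\hat y-T=\tfrac37x^\top\Delta\theta-\tfrac27T\operatorname{tr}\Delta-\tfrac27T\zeta+x\cdot e+o(\varepsilon),
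$$

and the risk is $\big(\frac{9+8+4}{49}+\sigma^2+o(1)\big)\varepsilon^2=(3/7+\sigma^2+o(1))\varepsilon^2$.

In both cases, taking $M=K$ in the definition of reachability makes the approximation error $o(\varepsilon)$.

**Two heads.** As $\eta\to0$,

$$
\frac{g(\eta x)-g(0)}\eta\to\frac{D-1}{D+1}H_1+\frac{D}{(D+1)^2}H_2\quad\text{in }L^2 .
$$

The limit is $H_1+o(\varepsilon)$, so its risk is $(1+\sigma^2+o(1))\varepsilon^2$. ∎

### A.4 The Remaining Lower Bound of Theorem 5.1

Let $\hat y\in\mathcal T_\infty$. Under Assumption 4.1, $J=X^\top X-DI$. Multiply the polynomials of Lemma A.3 by the coordinates of $x$ and sum. By Lemma A.1(i), $\hat y$ is orthogonal to

$$
\Psi_1=(d-1)T+T\operatorname{tr}J-x^\top J\theta,\qquad \Psi_0=T-\frac{x^\top X^\top\epsilon}{d\sigma^2}. \tag{8}
$$

The scaling symmetry gives a third polynomial. Let $G=\hat y-\sum_lv_l\cdot z_{D+1}$. Then $G$ is obtained from (1) by replacing each $z_i$ with $z_i-z_{D+1}$. For $c>0$ consider the map

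$$
x'=cx,\qquad x_i'-x'=(x_i-x)/c,\qquad y'=y/c,\qquad\theta'=\theta .
$$

It fixes all attention weights, divides $G$ by $c$ and multiplies $T$ by $c$. So the expectation of $TG$ under the image law does not depend on $c$.

Put $\epsilon'=y'-X'\theta$. Under the image law, $x'\sim N(0,c^2I)$. Given $(x',\theta)$, the remaining variables are independent, with

$$
x_i'\sim N\big((1-c^{-2})x',\,c^{-2}I\big),\qquad \epsilon_i'\sim N\big(-(1-c^{-2})\,\theta\cdot x',\,c^{-2}\sigma^2\big).
$$

The $c$-derivative of this density is a polynomial times the density, and $TG$ is continuous with polynomial growth. So we may differentiate under the integral at $c=1$. This gives $\mathbb E[G\,T\mathcal S]=0$, where

$$
\mathcal S=(|x|^2-d)-\operatorname{tr}J+2\sum_ix_i\cdot x-(|\xi|^2-D)-\frac{2T}\sigma\sum_i\xi_i .
$$

The polynomial $T\mathcal S$ is odd in $(\theta,\xi)$, so it is orthogonal to functions of $x$. Hence $\hat y\perp T\mathcal S$.

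Now write $\Psi_1+\frac13T\mathcal S=(d-\frac13)T+N$, where

$$
N=\tfrac23T\operatorname{tr}J-x^\top J\theta+\tfrac23T\sum_ix_i\cdot x+\tfrac13T\Big[(|x|^2-d-2)-(|\xi|^2-D)-\tfrac{2T}\sigma\sum_i\xi_i\Big].
$$

The first three terms have squared norms $\frac89Dd$, $D(d+1)$ and $\frac49D(d+2)$. The last has squared norm $O(D+d)$, since $\sigma>0$ is fixed. The only nonzero inner product among the four is between the first two, and it is $O(D)$. Hence $\|N\|^2=\frac73Dd+O(D+d)$.

The variables $T$, $N$ and $\Psi_0-T$ are pairwise orthogonal, with $\|T\|=1$ and $\|\Psi_0-T\|^2=D/(d\sigma^2)$. Lemma A.2 gives $\mathbb E(\hat y-T)^2\ge q/(1+q)$, where

$$
q=\frac{(d-\frac13)^2}{\|N\|^2}+\frac{d\sigma^2}D=\Big(\frac37+\sigma^2+o(1)\Big)\frac dD .\qquad∎
$$

### A.5 Proposition 5.1

For $\hat y\in\mathcal M_\infty$, the product $T\hat y$ is invariant under $(x,X)\mapsto(cx,X/c)$ with $\theta$ fixed. As in A.4, $\hat y$ is orthogonal to $T(|x|^2-d-\operatorname{tr}J)$. Adding $\Psi_1$ from (8), it is orthogonal to

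$$
(d+1)T+N,\qquad N=T(|x|^2-d-2)-x^\top J\theta .
$$

Here $N\perp T$ and $\|N\|^2=2(d+2)+D(d+1)\le(d+1)(D+3)$. Lemma A.2 with $q\ge(d+1)/(D+3)$ gives the lower bound.

For the upper bound, take two masked heads with values $y_i$ and scores $\eta\,x_i\cdot x$ and $0$. Their rescaled difference converges to any chosen multiple of $x\cdot b$. By (7), the best multiple has risk $(d+1)/(D+d)$. ∎

### A.6 Theorem 5.2

In this proof and in A.8, $S=X^\top X/D=I+\Delta$ and $b=X^\top y/D$ are uncentered. Let $P$ be the projection onto the first $m$ coordinates. Put $U=2x^\top SPb+\operatorname{tr}(PS)\,x\cdot b$ and

$$
\hat y=x\cdot b-\tfrac13\big(U-2x^\top Pb-m\,x\cdot b\big).
$$

**Risk.** For fixed $d$,

$$
\hat y-T=x^\top\big[\Delta-\tfrac23\Delta P-\tfrac13\operatorname{tr}(P\Delta)I\big]\theta+x^\top X^\top\epsilon/D+O_*(1/D).
$$

The entries $\Delta_{jk}$ with $j\le k$ are uncorrelated, with variances $(1+\delta_{jk})/D$. Each of the first $m$ columns of the bracket has expected squared norm $[d-1+2(m-1)]/(9D)$. Each other column has expected squared norm $[d+1+2m/9]/D$. The total is $[m(d-1)/3+(d-m)(d+1)]/D$. Dividing by $d$ and adding $d\sigma^2/D$ gives the stated risk.

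**Heads with general activation.** Let $\nabla_P^2$ be the Laplacian in the first $m$ coordinates. Let $w_0,\dots,w_m$ be the vertices of a regular simplex with $\sum_j w_j=0$ and $\sum_j w_jw_j^\top=P$. For smooth $f$,

$$
\nabla_P^2f(u)=\lim_{\eta\to0}\frac2{\eta^2}\Big[\sum_jf(u+\eta w_j)-(m+1)f(u)\Big],
$$

which uses $m+2$ evaluations. The function $\varphi(u)=(u^\top Su)(u\cdot b)$ is a head with activation $a(s)=|s|^2s/D^2$, and $\nabla_P^2\varphi(x)=2U$. The terms of $\hat y$ other than $U$ form one linear head. So $\hat y$ is in the $L^2$ closure of $\mathcal A_{m+3}$.

**Softmax heads.** Put $M(u)=\frac1D\sum_ie^{x_i\cdot u}$ and $Y(u)=\frac1D\sum_iy_ie^{x_i\cdot u}$. For $0<\pi<1$, the function $G_\pi=Y/(1+\pi(M-1))$ is a head with sink $\kappa=D(1-\pi)/\pi$. Its Taylor coefficients at $u=0$ are polynomials in $\pi$. As $\pi\to0$, the cubic Taylor term of $(G_\pi-G_{2\pi})/\pi$ tends to that of $Y(M-1)$.

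The latter is $\varphi/2$ plus two products of two sample moments of odd order. Those products are $O_*(1/D)$. Applying $(x\cdot\nabla)\nabla_P^2$ at $u=0$ therefore gives $U+O_*(1/D)$, using $2\cdot2(m+2)$ heads. The linear terms are a limit of first differences of $G_\pi$, which takes two more heads. All limits hold in $L^2$, as in Step 1 of Lemma A.4.

**Consequences.** The lower bounds are Theorem 4.1. For $\mathcal K_h$ take $m=d$. For $\mathcal A_h$, by monotonicity we may assume $h\le\max(d-1,1)$. If $h\ge3$, take $m=h-3$, which gives a constant at most $d\sigma^2+d+1-\frac23m=\nu_h+4$. If $h<3$, one linear head gives $d\sigma^2+d+1\le\nu_h+4$. ∎

### A.7 Theorem 5.3

Let $P_k$ be the component of $|s|^{2k}$ in the $2k$th Hermite space of $N(0,I_D)$. Put $n_k=2k(D+2k-2)$ and $N_k=n_1\cdots n_k$, with $N_0=1$. Since $\nabla^2|s|^{2k}=n_k|s|^{2k-2}$, the standard Hermite identities give

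$$
\mathbb EP_k^2=N_k,\qquad s\cdot\nabla P_k=2kP_k+n_kP_{k-1}. \tag{9}
$$

For a unit vector $\omega\in\mathbb R^d$ and $k\ge1$, define

$$
Y_k(\omega)=y\cdot\nabla P_k(X\omega),\qquad \hat\theta_k=\int\omega\,Y_k(\omega)\,d\omega,
$$

where $d\omega$ is the uniform probability measure on the sphere. Let $\hat\theta$ be the $L^2$ projection of $\theta$ onto the closed span of the $\hat\theta_k$, and let $R=\mathbb E|\theta-\hat\theta|^2$. Since $\mathcal P_\infty\subset\mathcal A_\infty$, the following three steps prove the theorem.

**Step 1: $L(\mathcal A_\infty)\ge R$.** The map $\omega\mapsto\mathbb E[(\theta-\hat\theta)Y_k(\omega)]$ is $O(d)$-equivariant, so it is a constant multiple of $\omega$. The constant is $\mathbb E[(\theta-\hat\theta)\cdot\hat\theta_k]=0$. So for fixed $x$, the residual $\varrho=x\cdot(\theta-\hat\theta)$ is orthogonal to every $Y_k(\omega)$, and hence to $x\cdot\hat\theta$.

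The residual is invariant under the action of $O(D)$ used in Lemma A.1. Averaging a polynomial field $a:\mathbb R^D\to\mathbb R^D$ over $O(D)$ gives a combination of the $\nabla P_k$. Hence $\varrho\perp y\cdot a(X\omega)$ for every polynomial $a$. This extends to bounded $a$ by density of polynomials, because

$$
\|y\cdot a(X\omega)\|^2\le C\,\mathbb E\big[(1+|s|^2)|a(s)|^2\big],\qquad s\sim N(0,I_D).
$$

Now let $F\in C_c^\infty$. Given $X$, the residual is linear in $(\theta,\epsilon)$. By Gaussian integration by parts, the projection of $F(Xu+\tau y)$ onto such functions is

$$
\tau\,\mathbb E_{\theta',\epsilon'}\big[\,y\cdot\nabla F\big(X(u+\tau\theta')+\tau\epsilon'\big)\big],
$$

where $(\theta',\epsilon')$ is an independent copy of $(\theta,\epsilon)$. This is an average of functions $y\cdot a(X\omega)$ with uniformly bounded $a$. Therefore $\varrho\perp\mathcal V$.

For $G\in\mathcal V$ we get $\langle T-G,\varrho\rangle=\|\varrho\|^2$, so $\|T-G\|\ge\|\varrho\|$. Apply Lemma A.1(ii) and average over $x$.

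**Step 2: $L(\mathcal P_\infty)\le R$.** It suffices to show that each $(x\cdot\omega)Y_k(\omega)$ lies in the $L^2$ closure of $\mathcal P_\infty$, which is a linear space.

Let $\Lambda(s)=\log(1+\sum_{i\le D}e^{s_i})$ and $s=X\omega+\eta\,(\omega\cdot x)e_1$. For $\tau\in\mathbb R$ and $\beta\in\mathbb R^D$, the function $y\cdot\nabla\Lambda(\tau s+\beta)$ is a head of $\mathcal P_1$. Indeed, take $t=(\tau\omega,0)$ and use the positional term $-\tau\,\omega\cdot x$ to make the score of the query zero. Differentiating $r-1$ times at $\tau=0$ shows that the closure contains $y\cdot\nabla F(s)$ for $F(s)=\Lambda^{(r)}(\beta)[s,\dots,s]$.

As $\beta$ varies, these $F$ span all homogeneous polynomials of degree $r\ge1$. Otherwise some nonzero homogeneous polynomial $\chi$ would satisfy $\chi(\partial)\Lambda\equiv0$. On the set $\sum_ie^{\beta_i}<1$ we have $\Lambda(\beta)=\sum_{n\ne0}\gamma_ne^{n\cdot\beta}$, with the nonzero $\gamma_n$ of Lemma A.4. So $\chi(n)=0$ for all nonnegative integer vectors $n\ne0$, which forces $\chi=0$.

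Thus the closure contains $y\cdot\nabla F(s)$ for every polynomial $F$. Choose $F$ with $\partial_1F=P_k$ and differentiate at $\eta=0$. The result is $(x\cdot\omega)Y_k(\omega)$.

**Step 3: the value of $R$.** For $w\in\mathbb R^{d+1}$, let $B_k(w)=|w|^{2k}P_k([X,\xi]w/|w|)$, which is a polynomial in $w$. By Mehler's formula,

$$
\mathbb E\,B_k(w)B_l(w')=\delta_{kl}N_k(w\cdot w')^{2k}. \tag{10}
$$

Identify $\omega$ with $(\omega,0)$, and let $\partial$ be the derivative in $w$ along $(\theta,\sigma)$. By (9),

$$
Y_k(\omega)=\partial B_k(\omega)+n_k(\theta\cdot\omega)B_{k-1}(\omega).
$$

For a finitely supported sequence $(\alpha_k)$, put $\beta_k=n_{k+1}\alpha_{k+1}$. Then $\sum_k\alpha_k\hat\theta_k=\beta_0\theta/d+\sum_{k\ge1}\Gamma_k$ is an orthogonal sum, where

$$
\Gamma_k=\int\omega\,\big[\alpha_k\,\partial B_k(\omega)+\beta_k(\theta\cdot\omega)B_k(\omega)\big]\,d\omega .
$$

Let $m_k=\int\omega_1^{2k}d\omega$, so that $m_1=1/d$ and $m_{k+1}/m_k=(2k+1)/(d+2k)$. Differentiating (10) and using $\mathbb E\theta\theta^\top=I/d$ gives

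$$
\begin{aligned}
\mathbb E|\Gamma_k|^2&=\frac{N_k}d\Big[2k(d+d\sigma^2+2k-1)m_k\alpha_k^2+4km_k\alpha_k\beta_k+m_{k+1}\beta_k^2\Big]\\
&=\frac{N_k}d\Big[m_{k+1}\Big(\beta_k+\frac{2km_k}{m_{k+1}}\alpha_k\Big)^2+2km_k\Big(\frac{d-1}{2k+1}+d\sigma^2\Big)\alpha_k^2\Big].
\end{aligned}
$$

Substitute $\alpha_k=(-2)^{k-1}(k-1)!\,p_k/(N_km_k)$, and set $p_0=1$. Put

$$
C_k=\frac{4^k(k!)^2}{dN_km_{k+1}}=c_1\cdots c_k,\qquad C_0=1.
$$

Then $\beta_0/d=p_1$ and $\mathbb E|\Gamma_k|^2=C_k(p_k-p_{k+1})^2+C_{k-1}g_kp_k^2$. Therefore

$$
\mathbb E\Big|\theta-\sum_k\alpha_k\hat\theta_k\Big|^2=\sum_{k\ge1}C_{k-1}\big[(p_{k-1}-p_k)^2+g_kp_k^2\big].
$$

Suppose $p_k=0$ for $k>n$, and minimize backwards. Given $p_{k-1}$, the minimum of the terms with index at least $k$ is $C_{k-1}r_kp_{k-1}^2$, where $r_{n+1}=1$ and

$$
r_k=\min_p\big[(1-p)^2+(g_k+c_kr_{k+1})p^2\big]=f_k(r_{k+1}).
$$

So the squared distance from $\theta$ to the span of $\hat\theta_1,\dots,\hat\theta_n$ is $f_1\circ\dots\circ f_n(1)$. These distances decrease to $R$. ∎

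### A.8 Theorem 5.4

Replacing $y$ by $y-X\theta_0$ only reparametrizes $t$ and $v$ in each head. For fixed $x$, the shift $\theta_0\cdot x$ of the target is a constant, which both $\mathcal V$ and the class (2) absorb. So we may take $\theta_0=0$. The lower bounds then follow from Lemma A.1 and (4), because each coordinate of $x$ has variance one.

For the upper bound with Gaussian features, use the notation of A.6. Put $\kappa_{jk}=\lambda_k/(\lambda_j+2\lambda_k)$ and

$$
\hat\theta_j=b_j-\Delta_{jj}b_j-\sum_{k\ne j}\kappa_{jk}\big(2\Delta_{jk}b_k+\Delta_{kk}b_j\big).
$$

The cubic head $\varphi$ has third derivatives $\partial_j\partial_k^2\varphi=4S_{jk}b_k+2S_{kk}b_j$, and each is a finite combination of values of $\varphi$. Hence $x\cdot\hat\theta\in\mathcal A_\infty$. Up to $O_*(1/D)$,

$$
\hat\theta_j-\theta_j=\frac{(X^\top\epsilon)_j}D+\sum_{k\ne j}\big[(1-2\kappa_{jk})\Delta_{jk}\theta_k-\kappa_{jk}\Delta_{kk}\theta_j\big].
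$$

The terms are orthogonal, so the right side has second moment

$$
\frac1D\Big[\sigma^2+\sum_{k\ne j}\big((1-2\kappa_{jk})^2\lambda_k+2\kappa_{jk}^2\lambda_j\big)\Big]=\frac{\lambda_j\nu^{(j)}}D .
$$

Summing over $j$ matches the lower bound. ∎
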